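# The detection boundary for sparse differences of normal means under cell-wise contamination and dependence

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H15, 62F35

*Keywords:* Cell-wise contamination; Detection boundary; Efficient score; Sparse alternatives; Two-sample mean test; Variance inflation factor

## Abstract

Tests for sparse differences between two high-dimensional mean vectors gain power by combining correlated variables, but the same step spreads cell-wise outliers. This paper determines how much power can be kept in the following setting. The clean data are normal with an unknown, well-conditioned precision matrix whose rows have boundedly many non-zero entries, none of them small. Each variable is appreciably correlated with at least $2k$ others, for a fixed $k\ge1$. Cells are replaced independently, with probability at most $\varepsilon$, by the entries of an independent vector with an arbitrary distribution. For about $p^r$ randomly placed signals, $0<r\le1/4$, and $\varepsilon^{k+1}\ll\sqrt{\ln(p)/n}\ll\varepsilon^k$, we find the detection boundary with its exact constant and construct a test that attains it. It is the boundary for clean data, with the diagonal of the precision matrix replaced by a projected information. For every $k$, the two boundaries agree at all coordinates if and only if each variable has squared multiple correlation at least $1/2$ with the others.

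## 1. Introduction

When thousands of variables are measured on each subject, a small proportion of faulty cells can affect almost every observation. The usual description of this situation is the cell-wise contamination model [1]. One observes two independent random samples, of sizes $n_1$ and $n_2$, from

$$
\mathbf X=(\mathbf I-\mathbf B)\mathbf U+\mathbf B\mathbf V,\qquad \mathbf Y=(\mathbf I-\mathbf B')\mathbf U'+\mathbf B'\mathbf V', \tag{1}
$$

where $\mathbf U\sim\mathcal N_p(\boldsymbol\mu_1,\Sigma)$ and $\mathbf U'\sim\mathcal N_p(\boldsymbol\mu_2,\Sigma)$. The diagonal matrices $\mathbf B,\mathbf B'$ have independent Bernoulli entries with unknown means $\varepsilon_j,\varepsilon_j'\le\varepsilon$. The laws of $\mathbf V$ and $\mathbf V'$ on $\mathbb R^p$ are arbitrary and may differ. All six random elements are independent. The hypotheses are

$$
\mathcal H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad\text{vs.}\quad\mathcal H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2 .
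$$

We write $\Sigma=(\sigma_{ij})$, $\Omega=\Sigma^{-1}=(v_{ij})$, $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$, $n=n_1n_2/(n_1+n_2)$ and $\tau=\sqrt{\ln(p)/n}$.

For clean data with $p^r$ randomly placed signals, $r\le1/4$, the critical signal size at coordinate $i$ is

$$
(1-\sqrt r)\sqrt{2\ln(p)/(n\,v_{ii})}. \tag{2}
$$

This is due to Ingster [11] and Donoho and Jin [8] under independence, and to Hall and Jin [9] for stationary noise with decaying correlations. Cai et al. [5] exploit the factor $v_{ii}$ in the two-sample problem by multiplying the difference of sample means by $\Omega$.

Wang, Lin and Tang [21] asked whether this gain can be retained under (1). They replaced sample means by trimmed means, and their theory addresses contamination up to the order $\tau$. A coordinatewise estimator cannot go further, because its worst-case bias is at least of order $\varepsilon$. Later work gives Gaussian and bootstrap approximations for robust max statistics under heavy tails [12] and under the stronger, adversarial form of contamination [16]. For cell-wise contamination there are rates for covariance and precision matrix estimation [14,15], and for mean estimation when the data lie in a subspace [13]; see [10] for a survey. We are not aware of a sharp detection boundary under (1).

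We obtain such a boundary for a class of sparse precision matrices, specified in Conditions 1–3. If $\varepsilon^{k+1}\ll\tau\ll\varepsilon^k$, it is (2) with $v_{ii}$ replaced by a quantity $J_{k,i}\le v_{ii}$. Let

$$
\kappa_j=\sigma_{jj}v_{jj}
$$

be the variance inflation factor of variable $j$, so that $1-1/\kappa_j$ is its squared multiple correlation with the others. We prove that

$$
J_{k,i}=v_{ii}\quad\Longleftrightarrow\quad\kappa_j\ge2\ \text{ whenever } v_{ij}\ne0 .
$$

Within this class, therefore, robustness is free if all $\kappa_j\ge2$. The clean boundary (2) is then attained for all $\varepsilon=o(\tau^{1/(k+1)})$, although the bias of a trimmed mean may be of larger order than the signals. If the $\kappa_j$ stay below 2 by a fixed margin and $\varepsilon\gg\tau$, every test loses a constant factor.

Several ingredients are borrowed. Projecting a score away from nuisance directions is standard in semiparametric theory [3], shrinking neighborhoods are treated in [17], and the cell-wise influence function comes from [1]. Checking a cell against its prediction from other cells is the idea behind [18]. A critical variance ratio of 2 also occurs for heteroscedastic normal mixtures [4], where, as here, a $\chi^2$-divergence becomes infinite.

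Section 2 describes the test, Section 3 states the results, and Section 4 gives an example. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Methodology

Fix an integer $k\ge1$. Let $\mathbf W\sim\mathcal N(\mathbf 0,\Sigma)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of its law. For vectors, matrices and functions, $\|\cdot\|_\infty$ is the supremum of the absolute values. A subscript $-S$ denotes the complement of an index set $S$. A function is *local* if it depends on finitely many coordinates. The score of the $i$th mean is $s_i(\mathbf u)=(\Omega\mathbf u)_i$.

For $x\in\mathbb R^S$, define

$$
R_Sf(x)=\mathrm Ef(x,\mathbf W_{-S}),\qquad \Delta_Sf(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}R_Tf(x_T).
$$

Thus $R_Sf(x)$ is the mean of $f$ when the cells in $S$ are overwritten by $x$. We have $\Delta_\emptyset f=\mathrm Ef(\mathbf W)$, and $\Delta_Sf=0$ if $S$ contains a coordinate on which $f$ does not depend. With $\varepsilon_S=\prod_{j\in S}\varepsilon_j$, summing over the values of $\mathbf B$ gives

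$$
\mathrm E\{f(\mathbf X-\boldsymbol\mu_1)\mid\mathbf V\}=\sum_S\varepsilon_S\,\Delta_Sf\{(\mathbf V-\boldsymbol\mu_1)_S\}. \tag{3}
$$

### 2.1. Oracle procedure

Let $\Lambda_S(\mathbf u)$ be the reciprocal of the conditional density of $\mathbf W_S$ at $\mathbf u_S$, given $\mathbf W_{-S}=\mathbf u_{-S}$.

**Definition 1.** Let $\mathcal G_S$ be the space of square-integrable functions $q(\mathbf u_S)\Lambda_S(\mathbf u)$ such that $\int q\,du_j=0$ almost everywhere for each $j\in S$. Let $\mathcal G$ be the closed span of the $\mathcal G_S$ with $1\le|S|\le k$. The *efficient score* $s_i^*$ is the projection of $s_i$ on $\mathcal G^\perp$, and the *information* is

$$
J_{k,i}=\|s_i^*\|^2 .
$$

The motivation is as follows. Adding $q$ to the density of $\mathbf V_S$ preserves its lower-dimensional margins and changes the density of $\mathbf X$ by a relative amount of about $\varepsilon^{|S|}q\Lambda_S$. This can mask a shift of size $\tau$ only if $\varepsilon^{|S|}$ is at least of order $\tau$.

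**Definition 2.** Let $\mathcal A_S$ be the space of sums $\sum_{j\in S}e_j(x_{S\setminus j})$ with bounded measurable $e_j$. A bounded local function $\psi$ is *admissible* if $\Delta_S\psi\in\mathcal A_S$ for $1\le|S|\le k$.

For admissible $\psi$, write $\Delta_S\psi=\sum_{j\in S}e_{S,j}$. We can take $\|e_{S,j}\|_\infty\le4^k\|\psi\|_\infty$, because every $F\in\mathcal A_S$ satisfies $\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(x_T,\mathbf 0)=0$. If $\psi$ is also odd, then $\Delta_S\psi=0$ for $|S|\le1$, so its cell-wise influence function vanishes.

**Remark 1.** The threshold can be seen with two standardized variables of correlation $\rho$. For a bounded, odd, compactly supported $t$, put

$$
\psi(\mathbf u)=t(u_1)-t(u_1)\mathbf 1(|u_2|>M)/\Pr(|W_2|>M).
$$

Overwriting either cell by any number leaves the mean of $\psi$ at zero. The squared norm of the second term is at most $\exp[M^2-M^2/\{2(1-\rho^2)\}+O(M)]$. If $\rho^2>1/2$, this tends to zero as $M\to\infty$, so the first-order bias is removed at negligible cost in variance.

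Section 3 provides odd admissible functions $\psi_i$ with $\|\psi_i-s_i^*\|\le\eta$, for any tolerance $\eta>0$. It also provides functions $\chi_S[b]$ with $\Delta_T\chi_S[b]=b\,\mathbf 1(T=S)$ for $|T|\le k$. Using the components $e_{S,j}$ of $\psi_i$, set

$$
\psi_i^X=\psi_i-\sum_{2\le|S|\le k}\ \sum_{j\in S}\varepsilon_j\,\chi_{S\setminus j}[e_{S,j}], \tag{4}
$$

and define $\psi_i^Y$ likewise with the rates $\varepsilon_j'$. For $f=\psi_i^X$, the terms of (3) with $|S|\le k$ cancel.

Given a centering vector $\boldsymbol\mu$, let $\bar\psi_i^X$ and $\bar\psi_i^Y$ be the sample averages of $\psi_i^X(\mathbf X-\boldsymbol\mu)$ and $\psi_i^Y(\mathbf Y-\boldsymbol\mu)$. The test statistic is

$$
M_\eta=\max_{1\le i\le p}Z_i^2,\qquad Z_i=\sqrt n\,(\bar\psi_i^X-\bar\psi_i^Y)/\|\psi_i\| . \tag{5}
$$

### 2.2. Data-driven procedure

Let $\mathcal C$ be the class of covariance matrices defined in Section 3, and fix a finite subset that is $1/n$-dense in $\|\cdot\|_\infty$. Every estimate of $\Sigma$ is replaced by a nearest point of this subset before use. From each sample, set aside $k+1$ batches of $n_0=\lceil n\tau^{1/(2k+2)}\rceil$ observations, and proceed as follows.

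(a) On the first batch, estimate the means and covariances from the medians and normalized interquartile ranges of the variables and of their pairwise sums.

(b) On each further batch, update each mean or covariance parameter $\theta$ by adding to its estimate the average of the function $f_\theta$ from Lemma 1(b). This function is built at the current covariance estimate and evaluated at the observations minus the current mean estimate.

(c) On the last batch, also estimate the $j$th contamination rate by the corresponding average of $\chi_{\{j\}}[1]$.

Compute (4) and (5) on the remaining observations, using the estimated rates, $\boldsymbol\mu=\hat{\boldsymbol\mu}_1$, and the estimate $\hat\Sigma$ from the first sample. With $\tau_1=\tau^{1-1/(2k+2)}$, the test is

$$
\Pi_\eta=\mathbf 1\big\{M_\eta>2(1+\eta)^2\ln p\ \text{ or }\ \|\hat{\boldsymbol\mu}_1-\hat{\boldsymbol\mu}_2\|_\infty>\tau_1\big\}. \tag{6}
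$$

## 3. Theoretical analysis

### 3.1. The information

Fix $K>1$. Let $\mathcal C$ be the class of covariance matrices satisfying Conditions 1–3.

**Condition 1:** $K^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le K$.

**Condition 2:** Each row of $\Omega$ has at most $K$ non-zero entries, each of modulus at least $1/K$.

**Condition 3:** Each row of $\Sigma$ has at least $2k$ off-diagonal entries of modulus at least $1/K$.

**Condition 4:** $n_1\asymp n_2$, $p\to\infty$ and $\tau\to0$.

The graph of $\Omega$ joins $i\ne j$ when $v_{ij}\ne0$. Let $N_L(S)$ be the set of vertices within distance $L$ of $S$. Positive constants $c,C$ depend only on $(K,k)$ unless stated otherwise.

**Remark 2.** Some assumption like Condition 3 is necessary. Two unit-variance normal laws whose means differ by at most $\sqrt{2\pi}\,\varepsilon$ are within total variation $\varepsilon$, so they have a common $\varepsilon$-contamination. For $\Sigma=\mathbf I$, such differences are undetectable. In particular, the condition $\varepsilon=O(\tau)$ in Remark 7 of [21] is not sufficient with an arbitrary constant.

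**Lemma 1.** *Suppose that Conditions 1–3 hold.*

(a) *For $1\le|S|\le k$ and bounded measurable $b$ on $\mathbb R^S$, there is a function $\chi_S[b]$ of the coordinates in $N_C(S)$, bounded by $C\|b\|_\infty$ and orthogonal to all polynomials of degree at most 2, such that $\Delta_T\chi_S[b]=b\,\mathbf 1(T=S)$ for $|T|\le k$.*

(b) *For each mean or covariance parameter $\theta$, there is a function $f_\theta$ of at most $C$ coordinates, bounded by $C$, with $\Delta_Sf_\theta=0$ for $0\le|S|\le k$. At $\mathcal N(\mathbf 0,\Sigma)$, its expectation has derivative 1 with respect to $\theta$ and derivative 0 with respect to the other parameters.*

The next result approximates the efficient score in two ways, uniformly in the dimension. Part (a) produces the test, and part (b) produces the least favorable contamination.

**Theorem 1.** *For each $\eta>0$ there is an integer $L=L(\eta,K,k)$ such that, for all $p$, all $\Sigma\in\mathcal C$ and all $i$:*

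(a) *there is an odd admissible function $\psi_i$ of the coordinates in $N_L(i)$, with $\|\psi_i\|_\infty\le L$ and $\|\psi_i-s_i^*\|\le\eta$;*

(b) *there is a sum $g=\sum g_S$ over $S\subseteq N_L(i)$, $1\le|S|\le k$, with $g_S\in\mathcal G_S$, $\|g_S\|\le L$ and $\|s_i-g-s_i^*\|\le\eta$.*

**Theorem 2.** *Under Conditions 1–3,*

$$
c\le J_{k,i}\le v_{ii}-\max_j\frac{v_{ij}^2}{v_{jj}}(2-\kappa_j)_+^2 . \tag{7}
$$

*Moreover, $J_{k,i}=v_{ii}$ if and only if $\kappa_j\ge2$ for every $j$ with $v_{ij}\ne0$. If no two variables with $\kappa_j<2$ are adjacent, then*

$$
J_{1,i}=v_{ii}-\sum_j\frac{v_{ij}^2}{v_{jj}}(2-\kappa_j)_+^2 .
$$

### 3.2. The detection boundary

Fix $r\in(0,1/4]$. For a vector of amplitudes $\mathbf a\in\mathbb R^p$, the alternative is $\delta_i=\xi_ia_i$, where the $\xi_i$ are independent Bernoulli variables with mean $p^{r-1}$. The risk of a test $\Pi$ is

$$
\operatorname{Risk}(\Pi)=\sup_{\boldsymbol\delta=\mathbf 0}\Pr(\Pi=1)+\mathrm E_{\boldsymbol\xi}\sup_{\boldsymbol\delta=(\xi_ia_i)}\Pr(\Pi=0).
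$$

The suprema run over all means with the stated difference, all contamination rates at most $\varepsilon$, and all laws of $\mathbf V,\mathbf V'$. The limits below hold along any sequence of matrices $\Sigma\in\mathcal C$.

**Theorem 3.** *Suppose that Conditions 1–4 hold and $\varepsilon^{k+1}=o(\tau)$. Fix $\beta>(1-\sqrt r)^2$. If*

$$
|a_i|\ge\sqrt{2\beta\ln(p)/(nJ_{k,i})}
$$

*for at least a fixed positive fraction of the indices $i$, then $\operatorname{Risk}(\Pi_\eta)\to0$ for every sufficiently small fixed $\eta>0$.*

**Theorem 4.** *Suppose that Conditions 1–4 hold and $\varepsilon^k/\tau\to\infty$. Fix $\beta<(1-\sqrt r)^2$. If*

$$
|a_i|\le\sqrt{2\beta\ln(p)/(nJ_{k,i})}
$$

*for all $i$, then $\inf_\Pi\operatorname{Risk}(\Pi)\to1$, even if $\Sigma$ is known. With $v_{ii}$ in place of $J_{k,i}$, the conclusion holds for every $\varepsilon\ge0$.*

Together, the two theorems give the exact boundary when $\varepsilon^{k+1}\ll\tau\ll\varepsilon^k$. Combining them with Theorem 2 gives the following corollary; part (b) uses Theorem 4 with $k=1$.

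**Corollary 1.** *Suppose that Conditions 1–4 hold and $|a_i|=\sqrt{2\beta\ln(p)/(nv_{ii})}$ for all $i$.*

(a) *If $\min_j\kappa_j\ge2$ and $\varepsilon^{k+1}=o(\tau)$, the minimal risk tends to 0 for $\beta>(1-\sqrt r)^2$ and to 1 for $\beta<(1-\sqrt r)^2$, exactly as for clean data.*

(b) *If $\max_j\kappa_j\le\bar\kappa$ for a constant $\bar\kappa<2$, and $\varepsilon/\tau\to\infty$, the minimal risk tends to 1 for all*

$$
\beta<(1-\sqrt r)^2/\{1-(2-\bar\kappa)^2\}.
$$

**Remark 3.** The Gumbel critical value of [5,21] may be used for $M_\eta$ in (6), provided that $\ln p=n^{o(1)}$ and $\varepsilon^{k+1}=o(\tau/\ln p)$. By (A.7), the $Z_i$ then have conditional null means $o(1/\sqrt{\ln p})$ and variances $1+o(1/\ln p)$. The central limit theorem for hyperrectangles [7] and Šidák's inequality [19] give size at most $\alpha+o(1)$ at nominal level $\alpha$.

## 4. An example

Let $\sigma_{ij}=\rho^{|i-j|}$ with $0<|\rho|<1$. For every $k$ and $p>2k$, Conditions 1–3 hold with a constant $K$ depending on $(\rho,k)$. For $1<j<p$,

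$$
\kappa_j=(1+\rho^2)/(1-\rho^2),
$$

so the transition occurs at $\rho^2=1/3$.

Model 2 in the simulations of [21] has $\rho=0.6$. There $J_{k,i}=v_{ii}$ for $3\le i\le p-2$ and every $k$. Hence the clean boundary is attainable whenever $\varepsilon\le\tau^b$ for some fixed $b>0$, however small.

For $\rho=0.3$, (7) gives $J_{k,i}\le0.357\,v_{ii}$. Once $\varepsilon\gg\tau$, every test needs signals at least $1.67$ times as large as in (2).

## 5. Conclusion and discussion

Under Conditions 1–4, the cost of cell-wise contamination in sparse detection is measured by $J_{k,i}/v_{ii}$. Whether there is any cost is decided by the variance inflation factors alone. In the transition windows $\varepsilon^k\asymp\tau$ the theorems give upper and lower bounds, and these coincide when all $\kappa_j\ge2$.

The results are asymptotic. The constant $L$ comes from a compactness argument and may be very large, and we make no claim about computing time or performance in moderate samples. The test relies on normality of the clean data and on the independence assumptions in (1). Theorem 4 covers a fixed $\varepsilon$, but Theorem 3 does not. We also leave open the range $r>1/4$, graphs of growing degree, and graphs with very small components, such as Model 1 of [21].

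## Appendix. Proof of main results

### A.1. Lemmas

For the compactness argument, Lemmas 1, A.1 and A.3 are proved for a finite or countable index set, with $\Omega$ and $\Sigma$ acting on $\ell^2$. Conditions 1–3 are assumed throughout. Write $\varphi_A$ for the density of $\mathbf W_A$.

The series

$$
\Sigma=K^{-1}\sum_{m\ge0}(\mathbf I-\Omega/K)^m \tag{A.1}
$$

shows that $|\sigma_{jl}|\le K(1-K^{-2})^{\operatorname{dist}(j,l)}$. Hence the $2k$ *partners* of $j$ supplied by Condition 3 lie within a distance $d_0=d_0(K)\ge2$ of $j$.

With $\mathbf s_S=(\Omega\mathbf u)_S$, we have

$$
\Lambda_S=\det(2\pi\Omega_{SS}^{-1})^{1/2}\exp(\mathbf s_S^\top\Omega_{SS}^{-1}\mathbf s_S/2),
$$

which depends only on the coordinates in $N_1(S)$. Put $\nu_S=1/R_S\Lambda_S$. The conditional law of $\mathbf W_S$ given $\mathbf W_{-S}$ has covariance $\Omega_{SS}^{-1}$, and its mean is centered normal with covariance $\Sigma_{SS}-\Omega_{SS}^{-1}$. Diagonalizing these matrices simultaneously and integrating gives

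$$
\nu_S=\det(2\mathbf I-\Omega_{SS}\Sigma_{SS})\times\text{the density of }\mathcal N(\mathbf 0,\,2\Omega_{SS}^{-1}-\Sigma_{SS}) \tag{A.2}
$$

if $2\Omega_{SS}^{-1}-\Sigma_{SS}\succ\mathbf 0$. Otherwise the integral diverges and $\nu_S\equiv0$.

**Lemma A.1.** *Each $\mathcal G_S$ is closed. Let $P_S$ be the orthogonal projection on it.*

(a) *If $f$ is local and either bounded or linear, then $\|P_Sf\|$ is the distance in $L^2(\nu_S)$ from $R_Sf$ to $\mathcal A_S$. In particular, admissible functions lie in $\mathcal G^\perp$.*

(b) *We have $\mathcal G_S\perp\mathcal G_T$ unless $S\subseteq N_1(T)$. For all $f\in L^2$,*

$$
\mathcal E(f):=\Big(\sum_{1\le|S|\le k}\|P_Sf\|^2\Big)^{1/2}\le C\|f\| .
$$

**Proof.** Conditioning on $\mathbf W_{-S}$ gives

$$
\langle f,q\Lambda_S\rangle=\int q\,R_Sf,\qquad\|q\Lambda_S\|^2=\int q^2/\nu_S,\qquad\int|q|\le\|q\Lambda_S\| .
$$

If $\nu_S\equiv0$, then $\mathcal G_S=\{0\}$. Otherwise, writing $q=h\nu_S$ identifies $\mathcal G_S$ isometrically with the orthogonal complement of $\mathcal A_S$ in $L^2(\nu_S)$. This proves closedness and (a), since $R_Sf-\Delta_Sf\in\mathcal A_S$ for bounded $f$.

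For $j\in S$, the condition $\int q\,du_j=0$ gives $\mathrm E(q\Lambda_S\mid\mathbf W_{-j})=0$. Elements of $\mathcal G_T$ depend only on $N_1(T)$, so the stated orthogonality follows. Each space is therefore orthogonal to all but $C$ of the others. The spaces can be split into boundedly many orthogonal families, and Bessel's inequality applies to each family. □

**Lemma A.2.** *Let $\omega_1,\dots,\omega_M$ be real polynomials of degree at most 2 on $\mathbb R^d$. Let $h_1,\dots,h_M$ be coordinates such that the gradient of $\partial_{h_j}\omega_j$ has norm in $[c_0,1/c_0]$. Then every unit cube supports a smooth function $m$ with $\int m=1$, $\|m\|_\infty\le C(d,M,c_0)$, and*

$$
\int m(y)\,y_{h_j}^t\,e^{\omega_j(y)}\,dy_{h_j}=0,\qquad t=0,1,2,\quad j=1,\dots,M,
$$

*for all values of the other coordinates. The function $m$ can be chosen to depend continuously on the polynomials.*

**Proof.** Translate the cube to $[0,1]^d$. Write $\partial_{h_j}\omega_j=\ell_j+b_j$, with $\ell_j$ linear and $b_j$ constant, and set

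$$
D_j=(\partial_{h_j}-\ell_j-b_j)/(1+|b_j|).
$$

Let $\mathcal M_{j,t}$ consist of the functions $e^{\omega_j}F$, where $F$ is smooth and is a polynomial of degree less than $t$ in $y_{h_j}$. Then $D_j^t$ annihilates $\mathcal M_{j,t}$, and every $D_l$ maps $\mathcal M_{j,t}$ into $\mathcal M_{j,t+1}$. Take $t_j=3+t_1+\dots+t_{j-1}$. The operator $D=D_M^{t_M}\cdots D_1^{t_1}$ then annihilates every $\mathcal M_{j,3}$.

Each $D_j$ has the form $\alpha(\partial_h-\ell)-\alpha'$ with $\alpha\ge0$, $\alpha+|\alpha'|=1$ and $c_0\le|\nabla\ell|\le1/c_0$. These operators form a compact family. Each is injective on polynomials: it raises the degree if $\alpha>0$, and it is plus or minus the identity if $\alpha=0$. Hence $G=D1$ lies in a compact set of non-zero polynomials.

Fix a non-zero smooth $w\ge0$ supported inside the cube, and put

$$
m=D^*(wG)\Big/\int wG^2,
$$

where $D^*$ is the formal adjoint. Then $m$ is uniformly bounded, has integral 1, and integrates to zero against every $\mathcal M_{j,3}$. The dependence of $F$ on the other coordinates is arbitrary, so the integrals vanish on every line. □

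**Lemma A.3.** *Let $1\le|S|\le k$, $A=N_{d_0}(S)$, and let $b$ be bounded and measurable on $\mathbb R^S$. There is a bounded function $\chi$ of $\mathbf u_A$ such that:*

(i) *$R_S\chi=b$, and $R_T\chi=0$ whenever $|T|\le k$ and $T\not\supseteq S$;*

(ii) *$\chi$ is orthogonal to all polynomials of degree at most 2;*

(iii) *for each $j\in S$ there is $h\in N_k(j)$ with $\mathrm E(\chi\mid\mathbf W_{-h})=0$.*

*It can be chosen with $\|\chi\|_\infty\le C\|b\|_\infty$. Alternatively, for any $\eta>0$, it can be chosen with $\|\chi\|^2\le C\int b^2\nu_S+\eta$.*

**Proof.** Write $x=\mathbf u_S$ and $y=\mathbf u_{A\setminus S}$. For $T\subseteq A$, regard

$$
\omega_T=\ln(\varphi_{A\setminus T}/\varphi_{A\setminus S})
$$

as a polynomial in $y$. Its Hessian is bounded and does not depend on $x$.

*Choice of coordinates.* Let $|T|\le k$, $T\not\supseteq S$ and $H=A\setminus(S\cup T)$. Let $\Gamma$ and $\Gamma'$ be the precision matrices of $\mathbf W_{A\setminus S}$ and $\mathbf W_{A\setminus T}$. The rows of the Hessian indexed by $H$ consist of the blocks $\Gamma_{HH}-\Gamma'_{HH}$ and $\Gamma_{H,T\setminus S}$.

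If both blocks vanished, we would have $\Gamma'_{HH}=\Gamma_{HH}=\Sigma_{HH}^{-1}$, and hence $\Sigma_{H,S\setminus T}=\mathbf 0$. But any $j\in S\setminus T$ has a partner in $H$, because $S\cup T$ has at most $2k-1$ other elements. So the blocks do not both vanish. Matrices of bounded size that satisfy Condition 1 and have such an entry of modulus at least $1/K$ form a compact set. Therefore some $h\in H$ has $|\nabla\partial_h\omega_T|\ge c$. Record one such pair $(h,\omega_T)$ for each $T$, including $T=\emptyset$.

For $j\in S$, let $h$ be a vertex outside $S$ nearest to $j$. It exists because $j$ has $2k$ partners. It is adjacent to $S$ and lies in $N_k(j)$. Since $\omega_\emptyset=-\ln\Lambda_S$,

$$
|\partial_h^2\omega_\emptyset|=\Omega_{hS}\Omega_{SS}^{-1}\Omega_{Sh}\ge K^{-3}.
$$

Record these pairs $(h,\omega_\emptyset)$ as well.

*Construction.* Apply Lemma A.2 to the recorded pairs, for each $x$ and each unit cube with integer corner $z$. This gives functions $m_{x,z}(y)$. For finitely many measurable weights $\alpha_z(x)\ge0$ with sum 1, put

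$$
\chi(x,y)=b(x)\sum_z\alpha_z(x)\,m_{x,z}(y)/\varphi_{A\setminus S}(y).
$$

Then $R_S\chi=b$. Also $\chi\varphi_{A\setminus T}=b\sum_z\alpha_zm_{x,z}e^{\omega_T}$, and integrating first in the recorded coordinate gives $R_T\chi=0$. A general $T$ can be replaced by $T\cap A$, so (i) holds.

The same integration with $T=\emptyset$ gives (ii) for polynomials in $\mathbf u_A$. Conditioning on $\mathbf W_A$ gives it for all polynomials of degree at most 2. The second group of pairs gives (iii), because $N_1(h)\subseteq A$. Using only the cube $z=\mathbf 0$ gives the bound on $\|\chi\|_\infty$.

*The $L^2$ bound.* Let $F=\varphi_{A\setminus S}^2/\varphi_A$, so that $\int F\,dy=1/\nu_S(x)$. Let $F_z(x)$ be the minimum of $F(x,\cdot)$ on cube $z$. Taking $\alpha_z\propto F_z$ for $|z|\le N$ gives

$$
\|\chi\|^2\le C\int b(x)^2\Big\{\sum_{|z|\le N}F_z(x)\Big\}^{-1}dx. \tag{A.3}
$$

Since $\ln F$ is quadratic in $y$ with bounded Hessian,

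$$
\sum_zF_z\ge c\int Fe^{-C|\nabla_y\ln F|}\,dy .
$$

If the Hessian is negative definite, $F$ is a multiple of a normal density with bounded precision. Jensen's inequality then bounds the right side below by $c\int F\,dy$. Otherwise the Hessian has an eigenvalue that is positive or zero, and the integral diverges along every line parallel to the eigenvector. For a positive eigenvalue the quadratic term dominates, and for a zero eigenvalue the gradient is constant on the line.

In all cases $\sum_zF_z\ge c/\nu_S$. The function $1/F_{\mathbf 0}$ is integrable in $x$, so dominated convergence applies to (A.3) as $N\to\infty$. □

The last lemma collects three published results: Kolmogorov's exponential bounds [20, Theorem 5.2.2], a Gaussian Hölder inequality [6, Theorem 1], and a Poisson approximation [2, Theorem 2].

**Lemma A.4.**

(a) *Let $Z$ be a sum of independent centered variables bounded by $b$. If $\operatorname{var}Z\to1$, $x\to\infty$ and $bx\to0$, then $\Pr(Z>x)=\exp[-\{1+o(1)\}x^2/2]$.*

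(b) *Let $\mathbf G_1,\dots,\mathbf G_m$ be jointly normal vectors whose covariance matrix is at most $t$ times its block-diagonal part. For $f_i\ge0$, we have $\mathrm E\prod_if_i(\mathbf G_i)\le\prod_i\{\mathrm Ef_i(\mathbf G_i)^t\}^{1/t}$.*

(c) *Let $\xi_i$ be indicators, with $\xi_i$ independent of $(\xi_l)_{l\notin I_i}$ and $i\in I_i$. Their total variation distance from independent Poisson variables with the same means is at most*

$$
4\sum_i\sum_{l\in I_i}\{\mathrm E\xi_i\,\mathrm E\xi_l+\mathbf 1(l\ne i)\,\mathrm E(\xi_i\xi_l)\}.
$$

### A.2. Proof of Lemma 1

Take $\chi$ from Lemma A.3 with the bound on $\|\chi\|_\infty$. By (i), $\Delta_S\chi=b$, and $\Delta_T\chi=0$ if $|T|\le k$ and $T\not\supseteq S$. Define, by descending induction on $|S|$,

$$
\chi_S[b]=\chi-\sum_{S\subsetneq T\subseteq A,\ |T|\le k}\chi_T[\Delta_T\chi].
$$

This proves (a).

For (b), choose two coordinates whose joint law has $\theta$ among its five parameters. The five scores and the constant form a basis of the bivariate polynomials of degree at most 2. By Condition 1, their Gram matrix on the unit square, weighted by the normal density, is uniformly non-singular. Hence some quadratic polynomial times the indicator of the square is a uniformly bounded function $f$ with mean zero and the required derivatives. Put

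$$
f_\theta=f-\sum_{1\le|S|\le k}\chi_S[\Delta_Sf].
$$

The subtracted terms are orthogonal to constants and to all normal scores, so the mean and derivatives are unchanged. □

We record a consequence. Let $\psi$ be a function of $\mathbf u_A$ that is admissible for $\Sigma$. Let $\Sigma'$ satisfy Conditions 1–3 on an index set containing $A$, and let primes refer to $\Sigma'$. Then

$$
\psi'=\psi-\sum_{S\subseteq A,\ 1\le|S|\le k}\chi'_S[\Delta_S'\psi-\Delta_S\psi] \tag{A.4}
$$

is admissible for $\Sigma'$, because $\Delta'_S\psi'=\Delta_S\psi$ for $1\le|S|\le k$. Moreover, $\|\psi'-\psi\|_\infty=O(\|\Sigma'_{AA}-\Sigma_{AA}\|_\infty)$, with a constant depending only on $K$, $k$, $|A|$ and $\|\psi\|_\infty$.

### A.3. Proof of Theorem 1

**Step 1: admissible functions are dense in $\mathcal G^\perp$.** The index set may be countable in this step. Let $f_0$ be bounded and local. We define $f_1,\dots,f_k$ successively.

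Given $f_{t-1}$, consider each set $S$ of $t$ coordinates on which it depends. By Lemma A.1(a), there is $e_S\in\mathcal A_S$ such that $b_S=\Delta_Sf_{t-1}-e_S$ has $\int b_S^2\nu_S$ arbitrarily close to $\|P_Sf_{t-1}\|^2$. Take $\chi^{(S)}$ from Lemma A.3 for $b_S$, with the $L^2$ bound, and set

$$
f_t=f_{t-1}-\sum_S\chi^{(S)} .
$$

By (i) and induction, $\Delta_Sf_t\in\mathcal A_S$ for $1\le|S|\le t$.

By (iii), $\chi^{(S)}\perp\chi^{(T)}$ unless $S\subseteq N_{k+d_0}(T)$. Each summand is thus orthogonal to all but $C$ of the others. For any prescribed $\eta'>0$, we can therefore arrange that

$$
\|f_t-f_{t-1}\|\le C\Big(\sum_S\|\chi^{(S)}\|^2\Big)^{1/2}\le C\mathcal E(f_{t-1})+\eta' .
$$

Lemma A.1(b) gives $\mathcal E(f_t)\le\mathcal E(f_{t-1})+C\|f_t-f_{t-1}\|$. Hence $f_k$ is admissible and $\|f_k-f_0\|\le C\{\mathcal E(f_0)+\eta'\}$.

If $f\in\mathcal G^\perp$, then $\mathcal E(f_0)=\mathcal E(f_0-f)\le C\|f_0-f\|$. Bounded local functions are dense in $L^2$, so the claim follows.

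**Step 2: reduction.** It suffices to find an admissible $\psi$ and a sum $g$, with the stated bounds in terms of $L$, such that

$$
\|s_i-g-\psi\|<\eta. \tag{A.5}
$$

Indeed, $s_i-g-\psi$ is the orthogonal sum of $s_i-g-s_i^*\in\mathcal G$ and $s_i^*-\psi\in\mathcal G^\perp$. The reflection $\mathbf u\mapsto-\mathbf u$ preserves $\mathcal G$ and admissibility. Thus $s_i^*$ is odd, and $\psi$ may be replaced by its odd part. By Step 1, (A.5) can be achieved in each single model with some finite $L$.

**Step 3: uniformity.** Suppose that, for each $m$, there is a pair $(\Sigma^{(m)},i_m)$ for which $L=m$ fails. The degrees are bounded. Along a diagonal subsequence, the rooted balls of each radius around $i_m$ are therefore eventually isomorphic, and the entries of $\Omega^{(m)}$ on them converge.

The limit is a precision operator on a finite or countable graph with root $i$. By (A.1), the covariances converge too. The limit satisfies Conditions 1 and 2, and it satisfies Condition 3 because partners lie within distance $d_0$. Choose $\psi$ and a finite sum $g=\sum q_S\Lambda_S$ satisfying (A.5) in the limit model.

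Replace each non-zero $q_S(x)$ by $q_S(x/t)$, with $t<1$. This preserves the vanishing integrals. By (A.2), these dilations are contractions of $L^2(1/\nu_S)$. They converge strongly to the identity as $t\uparrow1$, as one checks on compactly supported continuous functions. Fix $t$ close enough to 1 that (A.5) still holds.

For large $m$, (A.2) gives $1/\nu_S^{(m)}(tx)\le2/\nu_S(x)$. By dominated convergence, the norms of the functions $q_S(\cdot/t)\Lambda_S^{(m)}$ converge to the norm of $q_S(\cdot/t)\Lambda_S$.

Let $A$ be a ball containing all coordinates involved, and multiply each function by the square root of the corresponding density of $\mathbf W_A$. Pointwise convergence and convergence of norms give convergence in $L^2(d\mathbf u_A)$. The same is true for $s_i$ and $\psi$.

Finally, (A.4) makes $\psi$ admissible for $\Sigma^{(m)}$ by a uniformly vanishing change, involving a ball of fixed radius. Thus (A.5) holds for all large $m$ with one value of $L$, a contradiction. □

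### A.4. Proof of Theorem 2

The function $f_\theta$ for the $i$th mean is admissible. Hence $1=\langle f_\theta,s_i\rangle=\langle f_\theta,s_i^*\rangle\le C\|s_i^*\|$, which is the lower bound in (7).

Next, $R_Ss_i(x)=\sum_{j\in S}v_{ij}x_j$. For $|S|\ge2$, this lies in the closure of $\mathcal A_S$ in $L^2(\nu_S)$, so $P_Ss_i=0$ by Lemma A.1(a). For $S=\{j\}$, (A.2) gives

$$
\|P_{\{j\}}s_i\|^2=v_{ij}^2\int x^2\nu_{\{j\}}(x)\,dx=\frac{v_{ij}^2}{v_{jj}}(2-\kappa_j)_+^2 .
$$

Since $\|s_i\|^2=v_{ii}$, the upper bound follows. Also, $J_{k,i}=v_{ii}$ exactly when all these projections vanish. Under the last hypothesis of the theorem, the non-zero spaces $\mathcal G_{\{j\}}$ are mutually orthogonal by Lemma A.1(b), which gives the formula for $J_{1,i}$. □

### A.5. Proof of Theorem 3

Fix a small $\eta$. Constants in $O(\cdot)$ may now depend on $\eta$ and on the bounds for $n_1/n_2$. All estimates are uniform in $i$, $\Sigma$, the means and the contamination.

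**Step 1: an expansion.** Let $f$ be bounded by a constant and depend on boundedly many coordinates. Let $(\hat{\boldsymbol\mu},\hat\Sigma)$ be fixed, with $\hat\Sigma\in\mathcal C$, and within $\zeta$ of $(\boldsymbol\mu_1,\Sigma)$ entrywise. Compute $\Delta_Sf$, and the derivatives $\dot f_\theta$ of the normal expectation of $f$, at $\mathcal N(\mathbf 0,\hat\Sigma)$. Then, uniformly in $\mathbf V$,

$$
\mathrm E\{f(\mathbf X-\hat{\boldsymbol\mu})\mid\mathbf V\}=\sum_\theta\dot f_\theta(\theta-\hat\theta)+\sum_{0\le|S|\le k}\varepsilon_S\Delta_Sf\{(\mathbf V-\hat{\boldsymbol\mu})_S\}+O(\zeta^2+\varepsilon\zeta+\varepsilon^{k+1}). \tag{A.6}
$$

To see this, start from (3). Expand the term $S=\emptyset$ with a second-order remainder. In the terms with $1\le|S|\le k$, replace the normal law by the fitted one, at total cost $O(\varepsilon\zeta)$. The remaining terms are $O(\varepsilon^{k+1})$. The first two derivatives of the normal density with respect to its parameters are bounded in $L^1$ by Condition 1, which justifies these steps. The same expansion holds for $\mathbf Y$.

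**Step 2: the preliminary estimates.** Put $\tau_0=\sqrt{\ln(p)/n_0}$. The choices in Section 2.2 and the assumption $\varepsilon^{k+1}=o(\tau)$ give

$$
n_0=o(n),\qquad\tau_0+\varepsilon^{k+1}=o(\tau_1),\qquad\tau_1^2+\varepsilon\tau_1=o(\tau).
$$

The following statements hold with probability tending to 1. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, all empirical distribution functions used on the first batch are within $2\varepsilon+O(\tau_0)$ of their normal counterparts. The initial error is therefore $\zeta_0=O(\varepsilon+\tau_0)$.

On subsequent batches, (A.6), Lemma 1(b) and Hoeffding's inequality give

$$
\zeta_{t+1}=O(\zeta_t^2+\varepsilon\zeta_t+\varepsilon^{k+1}+\tau_0).
$$

Projection on the finite subset at most doubles the error and adds $1/n$, so it does not affect this bound. Hence $\zeta_t=O(\varepsilon^{t+1}+\tau_0)$ for $t\le k$. By (A.6) and Lemma 1(a), the estimated rates also have error $O(\varepsilon^{k+1}+\tau_0)$.

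All final errors are thus $o(\tau_1)$. Since $\|\hat\Omega-\Omega\|_\infty\le K^4\|\hat\Sigma-\Sigma\|_\infty$, Condition 2 shows that $\hat\Omega$ and $\Omega$ have the same graph.

**Step 3: moments of $Z_i$.** Condition on batches for which Step 2 holds, and on all outlier vectors $\mathbf V,\mathbf V'$. Under $\mathcal H_0$ we have $\|\hat{\boldsymbol\mu}_1-\hat{\boldsymbol\mu}_2\|_\infty\le\tau_1$. Under the alternative we may assume this, since otherwise the test rejects. Both means are then within $2\tau_1$ of $\hat{\boldsymbol\mu}_1$.

Apply (A.6) to $\psi_i^X$. Its second sum equals

$$
\sum_{2\le|S|\le k}\sum_{j\in S}\varepsilon_{S\setminus j}(\varepsilon_j-\hat\varepsilon_j)\,e_{S,j}=O(\varepsilon\tau_1).
$$

The correction in (4) contributes nothing to the derivatives. The covariance derivatives of $\psi_i$ vanish because $\psi_i$ is odd. The same holds in the second sample. With inner products and scores $\hat s_j$ computed at $\hat\Sigma$, we obtain

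$$
\begin{aligned}
\mathrm EZ_i&=\sqrt n\sum_{j\in N_L(i)}\delta_j\frac{\langle\psi_i,\hat s_j\rangle}{\|\psi_i\|}+\sqrt n\,O(\tau_1^2+\varepsilon\tau_1+\varepsilon^{k+1}),\\
\operatorname{var}Z_i&=1+O(\varepsilon+\tau_1+n_0/n).
\end{aligned} \tag{A.7}
$$

Here $\|\psi_i\|\ge c$ by (7). The remainder in the mean is $o(\sqrt{\ln p})$.

Any admissible $\psi$ within $\eta$ of $s_i^*$ satisfies

$$
\langle\psi,s_i\rangle/\|\psi\|=\langle\psi,s_i^*\rangle/\|\psi\|\ge J_{k,i}^{1/2}-2\eta .
$$

Take such a $\psi$ for $\Sigma$ from Theorem 1, and transfer it to $\hat\Sigma$ by (A.4). The Cauchy–Schwarz inequality then shows that the information at $\hat\Sigma$ satisfies $\hat J_{k,i}^{1/2}\ge J_{k,i}^{1/2}-2\eta-o(1)$. Applying the last display at $\hat\Sigma$ gives

$$
\langle\psi_i,\hat s_i\rangle/\|\psi_i\|\ge J_{k,i}^{1/2}-4\eta-o(1). \tag{A.8}
$$

**Step 4: size and power.** Each $Z_i$ is a sum of independent terms of size $O(n^{-1/2})$. Under $\mathcal H_0$, (A.7) and Lemma A.4(a) bound the rejection probability by $p^{1-(1+\eta)^2+o(1)}\to0$.

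For the power we may assume $\beta<1$. With probability tending to 1, the support of $\boldsymbol\xi$ contains at least $p^{r-o(1)}$ indices satisfying the amplitude bound. Since $p^{2r-1}\to0$, its points are also farther apart than any fixed distance, with probability tending to 1. Fix such a support.

For each of these indices, (7), (A.7) and (A.8) give $|\mathrm EZ_i|\ge(\sqrt\beta-C\eta)\sqrt{2\ln p}$ for large $p$. By Lemma A.4(a),

$$
\Pr\{|Z_i|>(1+\eta)\sqrt{2\ln p}\}\ge p^{-(1-\sqrt\beta+C\eta)^2-o(1)} .
$$

These statistics use disjoint sets of columns, so they are independent given the clean data. The covariance matrix of the corresponding blocks of clean data is at most $K^2$ times its block-diagonal part. Apply Lemma A.4(b) to the conditional probabilities of staying below the threshold, which lie in $[0,1]$. The probability of acceptance is at most

$$
\exp\big\{-K^{-2}p^{\,r-(1-\sqrt\beta+C\eta)^2-o(1)}\big\}.
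$$

This tends to zero for small $\eta$, because $1-\sqrt\beta<\sqrt r$. □

### A.6. Proof of Theorem 4

Decreasing $\varepsilon$ only decreases the risk. Replacing it by $\min(\varepsilon,\tau^{1/(k+1)})$, we may assume that $\varepsilon\to0$. Fix a small $\eta$, take $L$ from Theorem 1, and put

$$
\lambda=\sqrt r/(1-\sqrt r)\in(0,1].
$$

Constants may now depend on $\eta$. By (7), $\max_i|a_i|=O(\tau)$.

**Step 1: masking one signal.** Fix $i$, let $A=N_L(i)$, and take $g=\sum g_S$, with $g_S=q_S\Lambda_S$, from Theorem 1(b). Let $\gamma_D$ be the standard normal density on $\mathbb R^D$. Define a probability density $Q$ and a function $b$ on $\mathbb R^A$ by

$$
Q\propto\gamma_A+\sum_S|q_S|\gamma_{A\setminus S},\qquad b=Q^{-1}\sum_S\varepsilon^{-|S|}q_S\gamma_{A\setminus S}.
$$

Since $\int|q_S|\le L$, the normalizing constant is bounded. Thus $Q\ge c\gamma_A$, $|b|\le C\varepsilon^{-k}$ and $\int bQ=0$. For $\theta=O(\tau)$ we have $\|\theta b\|_\infty\to0$, so $Q^\theta=(1-\theta b)Q$ is eventually a density.

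Consider one observation with contamination rate $\varepsilon$ on $A$ and zero elsewhere. Let $\mathbf V_A$ have density $Q^\theta$, and let the mean of $\mathbf U$ be $\theta$ at coordinate $i$ and zero elsewhere. All expectations below are at $\theta=0$. The likelihood ratio of $\mathbf X$ is

$$
\ell_i^\theta=\mathrm E\big[(1+y)\{1-\theta b(\mathbf V_A)\}\mid\mathbf X\big],\qquad y=\exp\{\theta s_i(\mathbf U)-\theta^2v_{ii}/2\}-1 .
$$

In $L^2$, therefore, $\ell_i^\theta-1=\theta\,\mathrm E(s_i-b\mid\mathbf X)+o(|\theta|)$.

Let $w_T=\varepsilon^{|T|}(1-\varepsilon)^{|A\setminus T|}$, and let $\varphi$ be the density of $\mathbf W$. The density of $\mathbf X$ is $f=\sum_{T\subseteq A}w_TQ_T\varphi_{-T}$, where $Q_T$ is the margin of $Q$ on $T$. The margin of $q_S\gamma_{A\setminus S}$ on $T$ vanishes unless $T\supseteq S$. Hence

$$
\mathrm E(b\mid\mathbf X)=f^{-1}\sum_S\sum_{D\subseteq A\setminus S}\varepsilon^{-|S|}w_{S\cup D}\,q_S\,\gamma_D\,\varphi_{-(S\cup D)} .
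$$

For a term with $D\ne\emptyset$, use $f\ge c\,\varepsilon^{|D|}\gamma_D\varphi_{-D}$. Its second moment is at most

$$
C\varepsilon^{|D|}\int\frac{q_S^2\,\varphi_{-(S\cup D)}^2}{\varphi_{-D}}\,d\mathbf u_{-D}=C\varepsilon^{|D|}\,\|\mathrm E(g_S\mid\mathbf W_{-D})\|^2=O(\varepsilon).
$$

The terms with $D=\emptyset$ equal $\{1+O(\varepsilon)\}g_S\varphi/f$. Also,

$$
\mathrm E(s_i\mid\mathbf X)=w_\emptyset s_i\varphi/f+\mathrm E\{s_i\mathbf 1(\mathbf B\ne\mathbf 0)\mid\mathbf X\},
$$

and the last term has second moment $O(\varepsilon)$. Using $f\ge w_\emptyset\varphi$, we conclude that

$$
\mathrm E(\ell_i^\theta-1)^2\le\theta^2\{\|s_i-g\|^2+o(1)\}.
$$

Furthermore, $|\ell_i^\theta-1|\le2\mathrm E(|y|\mid\mathbf X)+\|\theta b\|_\infty$ and $\mathrm Ey^4=O(\theta^4)$. For each fixed $t>0$, it follows that

$$
\mathrm E\{(\ell_i^\theta-1)^2\mathbf 1(|\ell_i^\theta-1|>t)\}=O(\theta^4).
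$$

The function $(1+x)^{1+\lambda}-1-(1+\lambda)x$ is at most $Cx^2$ on $[-1,\infty)$, and it is asymptotic to $\lambda(1+\lambda)x^2/2$ at zero. Thus, uniformly in $i$,

$$
\mathrm E(\ell_i^\theta)^{1+\lambda}\le1+\frac{\lambda(1+\lambda)}2\theta^2\{(J_{k,i}^{1/2}+\eta)^2+o(1)\}. \tag{A.9}
$$

**Step 2: the prior.** Give the vertices independent uniform labels. Let $I$ be the set of vertices $i$ whose label is the largest in $N_{2L+1}(i)$. Then $\Pr(i\in I)\ge c$, and the balls $A_i=N_L(i)$, $i\in I$, are disjoint and not adjacent.

Given the labels, draw independent indicators $\xi_i$ for $i\in I$, with means $\pi_i=p^{r-1}/\Pr(i\in I)$. Put $\xi_i=0$ for $i\notin I$. Unconditionally, $\mathrm E\xi_i=p^{r-1}$ and $\mathrm E(\xi_i\xi_l)=O(p^{2r-2})$ for $l\ne i$. Also, $\xi_i$ is independent of the indicators outside $N_{4L+2}(i)$. Apply Lemma A.4(c) to these indicators and to independent ones. It shows that the law of $\boldsymbol\xi$ is within $O(p^{2r-1})=o(1)$ of the law used in the risk.

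It therefore suffices to bound the Bayes risk given $I$, uniformly in $I$. In both samples, use rate $\varepsilon$ on $\bigcup_{i\in I}A_i$ and zero elsewhere, with independent outlier vectors on different balls. On $A_i$ use the model of Step 1, with

$$
\theta=\xi_ia_in/n_1\ \text{ in the first sample},\qquad\theta=-\xi_ia_in/n_2\ \text{ in the second}.
$$

Then $\delta_i=\xi_ia_i$. For the null hypothesis take $\boldsymbol\xi=\mathbf 0$.

**Step 3: the likelihood ratio.** Let $\mathcal F$ be generated by the observed columns outside the balls. These columns are clean, and their law does not depend on $\boldsymbol\xi$. By the Gaussian Markov property, the data on different balls are independent given $\mathcal F$, and the conditional law on $A_i$ depends on $\boldsymbol\xi$ only through $\xi_i$. The likelihood ratio of the mixture is therefore

$$
\mathcal L=\prod_{i\in I}\{1+\pi_i(\mathcal L_i-1)\},
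$$

where $\mathcal L_i$ is the product of the ratios $\ell_i^\theta$ over both samples, at $\xi_i=1$. Under the null hypothesis, the $\mathcal L_i$ are independent with mean 1 given $\mathcal F$.

We have $n_1(a_in/n_1)^2+n_2(a_in/n_2)^2=na_i^2$. Fix $\beta'$ with $\beta<\beta'<(1-\sqrt r)^2$. For small $\eta$ and large $p$, (7) and (A.9) give

$$
\mathrm E|\mathcal L_i-1|^{1+\lambda}\le2\,\mathrm E\mathcal L_i^{1+\lambda}\le2p^{\lambda(1+\lambda)\beta'} .
$$

For $x\ge-1$ we have $\sqrt{1+x}\ge1+x/2-|x|^{1+\lambda}$. Apply this to each factor given $\mathcal F$, and use $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$. This yields

$$
1-\mathrm E\sqrt{\mathcal L}\le\sum_{i\in I}\pi_i^{1+\lambda}\,\mathrm E|\mathcal L_i-1|^{1+\lambda}\le Cp^{\,1+(r-1)(1+\lambda)+\lambda(1+\lambda)\beta'} .
$$

The exponent equals $\sqrt r\,\{\beta'/(1-\sqrt r)^2-1\}<0$. Hence the Hellinger and total variation distances between the null law and the mixture tend to zero, and the minimal risk tends to 1.

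For the last assertion, repeat the argument without contamination, taking $g=0$ and $b=0$. Then (A.9) holds with $v_{ii}$ in place of $(J_{k,i}^{1/2}+\eta)^2$. □

## References

[1] F. Alqallaf, S. Van Aelst, V.J. Yohai, R.H. Zamar, Propagation of outliers in multivariate data, Ann. Statist. 37 (2009) 311–331.

[2] R. Arratia, L. Goldstein, L. Gordon, Two moments suffice for Poisson approximations: The Chen–Stein method, Ann. Probab. 17 (1989) 9–25.

[3] P.J. Bickel, C.A.J. Klaassen, Y. Ritov, J.A. Wellner, Efficient and Adaptive Estimation for Semiparametric Models, Johns Hopkins University Press, Baltimore, 1993.

[4] T.T. Cai, X.J. Jeng, J. Jin, Optimal detection of heterogeneous and heteroscedastic mixtures, J. R. Stat. Soc. Ser. B 73 (2011) 629–662.

[5] T.T. Cai, W. Liu, Y. Xia, Two-sample test of high dimensional means under dependence, J. R. Stat. Soc. Ser. B 76 (2014) 349–372.

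[6] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643–689.

[7] V. Chernozhukov, D. Chetverikov, K. Kato, Central limit theorems and bootstrap in high dimensions, Ann. Probab. 45 (2017) 2309–2352.

[8] D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004) 962–994.

[9] P. Hall, J. Jin, Innovated higher criticism for detecting sparse signals in correlated noise, Ann. Statist. 38 (2010) 1686–1732.

[10] M. Hubert, J. Raymaekers, P.J. Rousseeuw, Cellwise outliers, arXiv:2604.14182, 2026.

[11] Yu.I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, Math. Methods Statist. 6 (1997) 47–69.

[12] M. Liu, M.E. Lopes, Robust max statistics for high-dimensional inference, arXiv:2409.16683, 2024.

[13] Z. Liu, J. Park, T. Rekatsinas, C. Tzamos, On robust mean estimation under coordinate-level corruption, in: Proceedings of the 38th International Conference on Machine Learning, 2021.

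[14] P.-L. Loh, X.L. Tan, High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination, Electron. J. Stat. 12 (2018) 1429–1467.

[15] K. Lounici, G. Pacreau, Robust covariance estimation with missing values and cell-wise contamination, arXiv:2306.00752, 2023.

[16] L. Resende, Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means, arXiv:2410.22085, 2024.

[17] H. Rieder, Robust Asymptotic Statistics, Springer, New York, 1994.

[18] P.J. Rousseeuw, W. Van den Bossche, Detecting deviating data cells, Technometrics 60 (2018) 135–145.

[19] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[20] W.F. Stout, Almost Sure Convergence, Academic Press, New York, 1974.

[21] W. Wang, N. Lin, X. Tang, Robust two-sample test of high-dimensional mean vectors under dependence, J. Multivariate Anal. 169 (2019) 312–329.
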